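# The Price of an Unknown Change-Point in Quickest Change Detection with Controlled Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. observations, a theorem of Lorden turns any one-sided sequential test into a change detection procedure whose worst-case delay is at most the expected sample size of the test. Veeravalli, Fellouris, and Moustakides showed that, to first order, an unknown change-point is also free of cost under controlled sensing, for a fixed model with finitely many actions and post-change parameters. We determine how far this conclusion extends. Let $\mathcal J(\gamma)$ be the minimax Lorden delay at mean time to false alarm $\gamma$, and let $\mathcal N(\gamma)$ be the minimax expected sample size of a controlled one-sided test of level $1/\gamma$. For every model with conditionally independent observations, we show that $\mathcal J(\gamma)\le\lambda\mathcal N(\gamma)+1$, where $\lambda=2.3083\ldots$ is an explicit constant. The factor $\lambda$ cannot be lowered, even among finite models (depending on $\gamma$) whose likelihood ratios are at most 2. We also construct a single model, with countably many actions and unbounded Kullback-Leibler divergences, in which $\mathcal J(\gamma)=\lambda\mathcal N(\gamma)+O(1)\to\infty$. In contrast, $\mathcal J(\gamma)\le(1+o(1))\mathcal N(\gamma)$ in any fixed model where $\mathcal N$ is finite and, for some parameter value, the divergences are bounded over the actions.

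## I. Introduction

In quickest change detection (QCD), the distribution of a sequence of observations changes at an unknown time, and an alarm should follow quickly while false alarms stay rare. Under controlled sensing, the observer also chooses an action before each observation, and this action affects the distribution of what is observed. When the change can only occur at time 1, the problem becomes one of sequential design of experiments in the sense of Chernoff [2].

A general formulation of QCD with controlled sensing was proposed in [3]. Our work starts from that of Veeravalli, Fellouris, and Moustakides [4], who studied it under Lorden's criterion [1] with finite action and parameter sets. Under moment and identifiability conditions, their Windowed Chernoff-CuSum procedure has delay asymptotic to $\log\gamma/I^\theta$ for every post-change parameter $\theta$. Here $\gamma$ is the mean time to false alarm and $I^\theta$ is the largest Kullback-Leibler (KL) divergence offered by an action. Even a test that knows the change-point needs $\log\gamma/I^\theta$ observations on average. The extension to infinite action and parameter sets is left open in [4].

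For multichannel models, second-order optimality with one affected stream is proved in [5], and first-order optimality of periodically restarted bandit policies is proved in [6]; see also [7] and the survey [8]. The procedures in [4] and [6] discard old data after $o(\log\gamma)$ steps. This suffices because a good action can be learned in a negligible fraction of the delay. When learning takes a substantial time, the delay exceeds $\log\gamma/I^\theta$ even for a known change-point. The appropriate benchmark is then the best one-sided test, whose sample size already includes the cost of learning.

Without control, this benchmark is always met. Lorden's reduction [1, Theorem 2] starts a new copy of the test at every time, and all copies share the same observations. (The relation between testability and detectability for general i.i.d. classes is studied in [9].) With control, different copies ask for different actions, so they have to compete for time. We show that the resulting loss in the minimax delay is, in the worst case, exactly a factor $\lambda=2.3083\ldots$. We are not aware of an earlier determination of this factor.

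Our proofs borrow several ideas. Restarting a randomized computation is studied by Luby, Sinclair, and Zuckerman [10]; see also [11], which discusses pausing and resuming. Preemption thresholds for a known service time distribution are studied in the age-of-information literature [12]. In our problem the running time is known only through its mean, and all work begun before an unknown time is useless. As in Ritov's treatment of Lorden's criterion [13], we weight the possible change-points in a way that depends on the past. Our examples use chains of values of a random function that can only be built sequentially, a device from cryptography (see, e.g., [14]).

In Section II we formulate the problem. In Section III we construct the examples and prove the lower bounds. In Section IV we introduce a randomized restart procedure that attains the factor $\lambda$ in every model, and we show that there is no first-order loss in a fixed model with bounded divergences. The Appendix contains the scheduling inequality on which the lower bounds rest.

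## II. Problem formulation

A *model* consists of an action set $\mathbb A$, a parameter set $\Theta$, and densities $f_a^\theta$ for $a\in\mathbb A$ and $\theta\in\Theta\cup\{\theta_0\}$, measurable in the action and the observation. The observations are $X_1,X_2,\ldots$. Uniform variables $U_0,U_1,\ldots$ serve for randomization, and
$$\mathcal F_n:=\sigma(U_0,X_1,U_1,\ldots,X_n,U_n),$$
with $U_n$ independent of $(\mathcal F_{n-1},X_n)$. A *control policy* $A$ is a sequence of $\mathcal F_{n-1}$-measurable actions $A_n$. (In [4], $A_1$ is uniformly distributed, a convention that costs at most one observation.)

Under $\mathsf P_\nu^\theta$, the conditional density of $X_n$ given $\mathcal F_{n-1}$ is $f_{A_n}^{\theta_0}$ for $n<\nu$ and $f_{A_n}^\theta$ for $n\ge\nu$. Under $\mathsf P_\infty$ there is no change. We suppress the policy in this notation. Stopping times take values in $\{1,2,\ldots,\infty\}$, and policies remain defined after stopping. We set $I^\theta:=\sup_a D(f_a^\theta\|f_a^{\theta_0})$.

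**Detection Problem.** For a policy $A$ and a stopping time $T$, Lorden's delay is
$$\mathcal J_\theta(A,T):=\sup_{\nu\ge1}\ \operatorname{ess\,sup}\ \mathsf E_\nu^\theta\big[(T-\nu+1)^+\mid\mathcal F_{\nu-1}\big].$$
The minimax delay is, for $\gamma>1$,
$$\mathcal J(\gamma):=\inf\Big\{\sup_{\theta\in\Theta}\mathcal J_\theta(A,T):\ \mathsf E_\infty[T]\ge\gamma\Big\}.$$

**Testing Problem.** A *test of level $1/\gamma$* is a policy together with a stopping time $\tau$ such that $\mathsf P_\infty(\tau<\infty)\le1/\gamma$. We denote by $\mathcal N(\gamma)$ the infimum of $\sup_\theta\mathsf E_1^\theta[\tau]$ over such tests. By Wald's identity and the data processing inequality,
$$\mathcal N(\gamma)\ge\frac{\log\gamma}{I^\theta}\quad\text{for every }\theta\in\Theta.\tag{1}$$

When there is only one action, Lorden's theorem [1, Theorem 2] states the following. If a copy of a test of level $1/\gamma$ is started at every time, and $T$ is the first time that a copy stops, then $\mathsf E_\infty[T]\ge\gamma$ and the delay of $T$ under $\theta$ is at most $\mathsf E_1^\theta[\tau]$. Thus $\mathcal J(\gamma)\le\mathcal N(\gamma)$ in that case. For a fixed model satisfying the assumptions of [4], the main result of that paper and (1) give $\mathcal J(\gamma)\le(1+o(1))\mathcal N(\gamma)$.

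**Notation.** Let $\kappa=0.5422\ldots$ be the unique positive root of
$$(1+\kappa)\log(1+\kappa)-\kappa\log\kappa=1.$$
We set
$$y:=\log(1+\kappa),\qquad z:=\log(1+1/\kappa),\qquad \lambda:=1/y=2.3083\ldots,$$
so that
$$y+\kappa z=1,\qquad \lambda y=1.\tag{2}$$

## III. Lower bounds

We first define a finite model $\mathcal M(t,\ell,q,L)$ for integers $t\ge1$, $\ell\ge0$, $q\ge2$, $L\ge1$.

An observation is a symbol $x=(\xi,\zeta)$, with *label* $\xi\in\{1,\ldots,L\}$ and *tag* $\zeta\in\{0,\ldots,q-1\}$. An action is a word of at most $\bar n:=3t+2\ell$ symbols, possibly empty. The *stem* of a word with more than $\ell$ symbols is its prefix of length $\ell+1$.

A parameter is a pair $\theta=(g,d)$. The function $g$ assigns a tag $g(a,\xi)$ to each action $a$ and label $\xi$. The function $d$ assigns a number in $\{1,\ldots,3t\}$ to each word of length $\ell+1$.

- A word $x_1\cdots x_n$ is *valid* if $\zeta_i=g(x_1\cdots x_{i-1},\xi_i)$ for all $i\le n$.
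- An action is *complete* if it has a valid prefix $\omega$ with $|\omega|>\ell$ and $|\omega|=2\ell+d(\text{stem of }\omega)$.
- The set $\Theta$ consists of the pairs $(g,d)$ for which the average of $d$ over the $L^{\ell+1}$ valid words of length $\ell+1$ is at most $t+2$.

Before the change, the observed symbol is uniform under every action. After the change, the label $\xi$ is uniform, and the tag is $0$ if the action $a$ is complete and $g(a,\xi)$ otherwise.

**Remark 1.** After the change, every log-likelihood ratio equals $\log q$ almost surely. In particular, $D(f_a^\theta\|f_a^{\theta_0})=\log q$ for all $a$ and $\theta$. The model satisfies all the distributional assumptions of [4] once parameters with identical densities are merged.

After the change, the observer can extend a valid word by one symbol per step. A word begun well before the change is almost certainly invalid, but an observer who does not know $g$ cannot see this. The difficulty disappears when the change-point is known, as the next lemma shows.

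**Lemma 1.** *In $\mathcal M(t,\ell,q,L)$ we have $\mathcal N(\gamma)\le t+2\ell+2+\lceil\log_q((\bar n+1)\gamma)\rceil$.*

*Proof.* Let $k:=\lceil\log_q((\bar n+1)\gamma)\rceil$ and $A_n:=X_1\cdots X_{(n-1)\wedge\bar n}$. Let $\tau$ be the first $n\in[k,\bar n+k]$ at which the last $k$ tags are zero, with $\tau=\infty$ if there is none. Then $\mathsf P_\infty(\tau<\infty)\le(\bar n+1)q^{-k}\le1/\gamma$. Under $\mathsf P_1^\theta$, the word $X_1\cdots X_{\ell+1}$ is uniform on the valid words of that length. All actions after time $2\ell+d(X_1\cdots X_{\ell+1})$ are complete. Hence $\mathsf E_1^\theta[\tau]\le2\ell+t+2+k$. ∎

To treat both of our examples at once, we consider the *union* of finitely or countably many models, called its components. Its action set is the disjoint union of their action sets, and its parameter set is the product of their parameter sets. An action produces an observation from its own component.

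The next lemma reduces detection to a scheduling problem, in which each stem names a job, or *run*, that may be paused and resumed. It uses the notation of Proposition 1 in the Appendix.

**Lemma 2.** *Let $V\in(0,\lambda)$, and let $H,\eta$ be as in Proposition 1. Let $t\ge1$ and $k\ge0$ be integers, and set $h:=Ht+k$. Consider a union of models $\mathcal M(t_j,\ell,q_j,L_j)$ such that $\mathcal H:=\{j:t_j\ge t\}$ is not empty. Let $q_+:=\sup_j q_j$, with $q_+^0:=1$, and let $q_-\ge1$ be an upper bound for $q_j$, $j\notin\mathcal H$. Set*
$$\epsilon_1:=\sup_{j\in\mathcal H}\frac{h^2(\bar n_j+1)}{L_j},\quad \epsilon_2:=\sup_{j\in\mathcal H}\frac{h}{q_j^{\ell+1}},\quad \epsilon_3:=\sum_{j\in\mathcal H}\frac{9t^2}{L_j},\quad \epsilon_4:=\frac{q_+^k\,q_-^h\,h}{\gamma}.$$
*If $2h(\epsilon_1+\epsilon_2+\epsilon_3+\epsilon_4)\le\eta t$, then $\mathcal J(\gamma)\ge Vt+k-1$.*

*Proof.* Fix $(A,T)$ with $\mathsf E_\infty[T]\ge\gamma$ and $J:=\sup_\theta\mathcal J_\theta(A,T)<\infty$.

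*Step 1: A window with few false alarms.* As in [15], there is an $n_0\ge0$ with $\mathsf P_\infty(T>n_0)>0$ and $\mathsf P_\infty(T\le n_0+h\mid T>n_0)\le h/\gamma$. Otherwise we would have
$$\mathsf E_\infty[T]\le h\sum_{i\ge0}\mathsf P_\infty(T>ih)<h\sum_{i\ge0}(1-h/\gamma)^i=\gamma.$$
Use $U_0$ to simulate a history of length $n_0$ from $\mathsf P_\infty(\cdot\mid T>n_0)$, and continue the procedure from there. The new procedure, still denoted by $(A,T)$, has delay at most $J$ and satisfies $\mathsf P_\infty(T\le h)\le h/\gamma$.

*Step 2: The schedule.* Fix arbitrary parameters for the components outside $\mathcal H$. Let $\mathsf Q$ be the law of the trajectory $(U_0,X_1,U_1,\ldots)$ when these components always produce post-change observations and those in $\mathcal H$ always produce pre-change observations. On $\mathcal F_h$ we have $\mathsf Q\le q_-^h\mathsf P_\infty$, so
$$q_+^k\,\mathsf Q(T\le h)\le\epsilon_4.\tag{3}$$

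Let $O_n$ be the word $A_n$ followed by $X_n$. We define a schedule on $[0,H]$ by letting step $n\le Ht$ occupy the interval $((n-1)/t,n/t]$. If $A_n$ belongs to a component in $\mathcal H$ and $|O_n|>\ell$, this step serves the run named by that component and the stem of $O_n$. Any other step serves a new run that is never served again. The schedule is adapted to $\mathcal G_v:=\mathcal F_{\lceil tv\rceil}$. By Proposition 1, there are $c$, $v$, and $B\in\mathcal G_v$ such that
$$\mathsf E_{\mathsf Q}[\mathbb I_B(D_v-V)]>\eta.$$
Set $\nu:=\lceil tv\rceil+1$. Then $B\in\mathcal F_{\nu-1}$, and a run starts at or after time $v$ exactly when it is first served at a step $n\ge\nu$.

We now draw the parameters of the components in $\mathcal H$ at random. All values of $g$ and $d$ are independent, those of $g$ are uniform, and those of $d$ are distributed as $\lceil tR_c\rceil$. The latter lie in $\{1,\ldots,3t\}$ and have mean at most $t+1$. By Chebyshev's inequality, applied given $g$, the resulting parameter lies outside $\Theta$ with probability at most $\epsilon_3$. Under $\mathsf Q$ we take it to be independent of the trajectory.

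Let $\sigma$ be the first step at which some run that is named by a stem, and is first served at or after step $\nu$, has been served $d(\text{stem})$ times. If there is no such step up to $Ht$, set $\sigma:=Ht$. Then $\sigma\ge\nu-1$, and
$$\mathsf Q(\sigma>n\mid\mathcal F_{Ht})\ge S_v(n/t),\qquad \nu-1\le n<Ht.$$
Since $S_v$ is nonincreasing and at most 1, we have $tD_v\le1+\sum_{n=\nu-1}^{Ht-1}S_v(n/t)$. Therefore
$$\mathsf E_{\mathsf Q}[\mathbb I_B(\sigma-\nu+1+k)]>(Vt+k-1)\,\mathsf Q(B)+\eta t.\tag{4}$$

*Step 3: The change is hidden up to step $\sigma$.* Let $\mathsf P$ be the joint law of the random parameter and the trajectory when observations follow $\mathsf Q$ before step $\nu$ and the post-change rule from step $\nu$ on. This rule makes sense also for parameters outside $\Theta$. Let $Z$ consist of $d$, $\sigma$, and the trajectory up to step $\sigma$. We claim that
$$\text{the laws of $Z$ under $\mathsf P$ and $\mathsf Q$ are within $\epsilon_1+\epsilon_2$ in total variation.}\tag{5}$$

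In the rest of this step we consider only actions in components of $\mathcal H$, and we compare labels only within a component. Define $\mathsf P'$ in the same way as $\mathsf P$, except that the post-change tag is $g(a,\xi)$ even when $a$ is complete. We say that a step $m\in[\nu,Ht]$ *reads* the entry of $g$ at the action $A_m$ and the label of $X_m$.

Let $E$ be the event that, for every $n\le Ht$, the label of $X_n$ occurs in none of $A_1,\ldots,A_n,X_1,\ldots,X_{n-1}$. Labels are uniform, so $E$ fails with probability at most $\epsilon_1$ under both $\mathsf P'$ and $\mathsf Q$. On $E$ no entry of $g$ is read twice, so the joint laws of $d$ and the first $Ht$ steps under $\mathsf P'$ and $\mathsf Q$ agree on $E$.

Call position $i$ of a word $x_1\cdots x_n$ *unread* if no step reads the entry $g(x_1\cdots x_{i-1},\xi_i)$. Under $\mathsf P'$, given $d$ and the first $Ht$ steps, the entries that were not read are independent and uniform. If an action in component $j$ has at least $\ell+1$ unread positions, the first $\ell+1$ of them therefore all carry the correct tag with conditional probability $q_j^{-\ell-1}$. Let $E'$ be the event that no $A_n$, $n\le Ht$, has a valid prefix with more than $\ell$ unread positions. By a union bound, $\mathsf P'(E')\ge1-\epsilon_2$.

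Suppose that $E\cap E'$ occurs under $\mathsf P'$ and that $A_n$ is complete for some $n\le Ht$. Let $\omega$ be its valid prefix of length $2\ell+d_\omega$, where $d_\omega$ is the value of $d$ at its stem. If position $i$ of $\omega$ is read at step $m$, then validity implies that $O_m$ is the prefix of $\omega$ of length $i$, and $E$ implies that $m<n$. This has two consequences.

- At least $d_\omega$ of the positions $\ell+1,\ldots,2\ell+d_\omega$ are read. So the run named by the stem of $\omega$ is served at least $d_\omega$ times before step $n$.
- At least one of the positions $1,\ldots,\ell+1$ is read, at some step $m\ge\nu$. By $E$, the label in this position occurs in none of $O_1,\ldots,O_{m-1}$. So the run is not served before step $\nu$.

Hence $\sigma<n$. Now couple $\mathsf P$ and $\mathsf P'$ by using the same parameter and the same underlying randomness. The two trajectories agree until a complete action is used at or after step $\nu$. They therefore give the same $Z$ on $E\cap E'$. Thus the laws of $Z$ under $\mathsf P$ and $\mathsf Q$ both dominate the measure $\mathsf P'(\{Z\in\cdot\}\cap E\cap E')$, whose mass is at least $1-\epsilon_1-\epsilon_2$. This proves (5).

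*Step 4: Conclusion.* Given $Z$ and $g$, the law of the $k$ steps after $\sigma$ under $\mathsf P$ has density at most $q_+^k$ with respect to the corresponding law under $\mathsf Q$. Hence
$$\mathsf P(T\le\sigma+k\mid Z)\le1\wedge\big(q_+^k\,\mathsf Q(T\le\sigma+k\mid Z)\big).$$
By (3) and (5), $\mathsf P(T\le\sigma+k)\le\epsilon_1+\epsilon_2+\epsilon_4$.

Let $\Delta:=(T-\nu+1)^+\wedge h$. On $\{T>\sigma+k\}$ we have $\Delta\ge\sigma-\nu+1+k$. Moreover, $\mathbb I_B(\sigma-\nu+1+k)$ is a function of $Z$ with values in $[0,h]$. By (4) and (5),
$$\mathsf E_{\mathsf P}[\mathbb I_B\Delta]>(Vt+k-1)\,\mathsf Q(B)+\eta t-h(2\epsilon_1+2\epsilon_2+\epsilon_4).$$
On the other hand, the parameter is independent of $\mathcal F_{\nu-1}$, and $\mathsf P=\mathsf Q\ll\mathsf P_\infty$ on $\mathcal F_{\nu-1}$. Applying the definition of Lorden's delay to each parameter in $\Theta$ gives
$$\mathsf E_{\mathsf P}[\mathbb I_B\Delta]\le J\,\mathsf Q(B)+h\epsilon_3.$$
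The last two displays and the hypothesis imply $J\,\mathsf Q(B)>(Vt+k-1)\mathsf Q(B)$, which proves the lemma. ∎

Our first theorem concerns finite models in which the delay has the usual order $\log\gamma$.

**Theorem 1.** *Fix $K>0$. There is a family of finite models, indexed by $\gamma$, in which all likelihood ratios are at most 2 and $I^\theta=I:=\log2$ for every $\theta$, such that, as $\gamma\to\infty$,*
$$\mathcal N(\gamma)\le(1+K+o(1))\frac{\log\gamma}{I},\qquad \mathcal J(\gamma)\ge(1+\lambda K-o(1))\frac{\log\gamma}{I}.$$

*Proof.* Take $\mathcal M(t,\ell,2,t^4)$ with $t:=\lceil K\log_2\gamma\rceil$ and $\ell:=\lceil2\log_2t\rceil$. The first bound follows from Lemma 1. For the second, fix $V\in(0,\lambda)$ and apply Lemma 2 to this single component, with $q_-=1$ and $k:=\lfloor\log_2(\gamma/t^2)\rfloor$. Then $h=O(t)$ and each $\epsilon_i$ is $O(1/t)$. Hence $\mathcal J(\gamma)\ge Vt+k-1$ for all large $\gamma$. It remains to let $V\uparrow\lambda$. ∎

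With infinitely many actions, one model serves for all $\gamma$, and the error term is bounded.

**Theorem 2.** *There is a model, with countable $\mathbb A$, with $\Theta$ a countable product of finite sets, and with $I^\theta=\infty$ for all $\theta$, in which $\mathcal N(\gamma)$ is finite, $\mathcal J(\gamma)\to\infty$ as $\gamma\to\infty$, and*
$$\mathcal J(\gamma)\ge\lambda\mathcal N(\gamma)-12\quad\text{for every }\gamma>1.$$

*Proof.* For $t\ge1$, let $H_t,\eta_t$ be given by Proposition 1 for $V=\lambda-1/t$, and set $h_t:=H_tt$. Starting from $q_0=\gamma_0=1$, choose recursively first $\gamma_t\ge\gamma_{t-1}+1$ and then an integer $q_t>q_{t-1}$, so large that
$$\frac{q_{t-1}^{h_t}h_t}{\gamma_t}\le\frac{\eta_t}{4H_t},\qquad \frac{4h_t^2+h_t+18}{q_t}\le\frac{\eta_t}{4H_t},\qquad q_t\ge(3t+1)\gamma_t.$$
Consider the union of the models $\mathcal M(j,0,q_j,j^4q_j)$, $j\ge1$.

Let $\gamma_t\le\gamma\le\gamma_{t+1}$ with $t\ge1$. We apply Lemma 2 with $k=0$ and $q_-=q_{t-1}$. We have $\epsilon_1\le4h_t^2/q_t$, $\epsilon_2\le h_t/q_t$, and $\epsilon_3\le18/q_t$, so its hypothesis holds and $\mathcal J(\gamma)\ge\lambda t-2$. Lemma 1, applied to component $t+1$, gives $\mathcal N(\gamma)\le t+4$. The inequality follows because $4\lambda+2<12$. For $\gamma\le\gamma_1$ we have $\mathcal N(\gamma)\le4$, and the inequality is trivial. ∎

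## IV. The Randomized Restart Procedure

We now show that the factor $\lambda$ can be attained in every model. Set
$$c_*:=\frac{\lambda}{(1+\kappa)z}\approx1.432,\qquad r_*:=\lambda-c_*\approx0.876,\qquad x_0:=r_*y,\qquad x_1:=1+r_*.$$
By (2), we have $x_0<1$ and
$$x_1-x_0=\lambda-c_*(1-y)=\lambda-c_*\kappa z=\frac{\lambda}{1+\kappa}=c_*z.\tag{6}$$
Define the survival function
$$G(x):=\begin{cases}e^{-x/r_*},&0\le x\le x_0,\\ 1-e^{-(x_1-x)/c_*},&x_0\le x\le x_1,\\ 0,&x\ge x_1.\end{cases}$$
By (6), both expressions for $G(x_0)$ equal $1/(1+\kappa)$.

Given a test with stopping time $\tau$ and a number $t\ge1$, the *Randomized Restart* procedure $(A^*,T^*)$ runs independent copies of the test one after another, as follows.

- If the current copy stops, the alarm is raised.
- If it has taken $i$ observations without stopping, it continues with probability $G((i+1)/t)/G(i/t)$, using fresh randomization.
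- Otherwise it is discarded, and a new copy starts at the next step.

Thus each copy has an independent budget $\beta$ with $\mathsf P(\beta\ge i)=G(i/t)/G(1/t)$. The budget is revealed one step at a time, which matters because Lorden's criterion conditions on past randomization.

**Lemma 3.** *If the test has level $1/\gamma$, then $\mathsf E_\infty[T^*]\ge\gamma$.*

*Proof.* Under $\mathsf P_\infty$ the copies are independent. Each takes at least one observation and raises the alarm with probability at most $1/\gamma$. ∎

The delay is controlled by two properties of $G$.

**Lemma 4.** *For all $x\ge0$,*
$$\text{(i)}\ \int_0^xG\le c_*G(x)+x-1,\qquad\text{(ii)}\ \int_x^\infty G\le r_*G(x).$$

*Proof.* Let $\phi(x):=\int_0^xG-c_*G(x)-x+1$. On $[0,x_0]$ we have $\phi(x)=x_1-x-\lambda e^{-x/r_*}$. By (6), $\phi(x_0)=0$, and $\phi'\ge(x_1-x_0)/r_*-1>0$ on this interval. On $(x_0,x_1)$ we have $G-c_*G'=1$, so $\phi=0$ there. Beyond $x_1$ we have $\phi'=-1$. This proves (i).

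The identity $\phi(x_1)=0$ gives $\int_0^\infty G=r_*$, so (ii) holds with equality on $[0,x_0]$ and on $[x_1,\infty)$. On $[x_0,x_1]$, the function $r_*G(x)-\int_x^\infty G$ is concave and vanishes at both ends, so it is nonnegative. ∎

**Theorem 3.** *In any model, $\mathcal J_\theta(A^*,T^*)\le\lambda t+1$ for every $\theta$ such that $\mathsf E_1^\theta[\tau]\le t$. Consequently,*
$$\mathcal J(\gamma)\le\lambda\mathcal N(\gamma)+1\quad\text{for every }\gamma>1.$$

*Proof.* Condition on $\mathcal F_{\nu-1}$, and suppose that $T^*\ge\nu$. Then $X_\nu$ is the $i$-th observation of the current copy, for a known $i\ge1$. By Lemma 4(ii), the expected number of observations that this copy takes from time $\nu$ on is at most
$$\sum_{j\ge i}\frac{G(j/t)}{G(i/t)}\le1+\frac{t}{G(i/t)}\int_{i/t}^\infty G\le1+r_*t.$$
All later copies see only post-change observations and are i.i.d. By Lemma 4(i) and $\mathsf E_1^\theta[\tau]\le t$,
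$$\mathsf E_1^\theta\Big[\sum_{j=1}^{\tau}G(j/t)\Big]\le t\,\mathsf E_1^\theta\Big[\int_0^{\tau/t}G\Big]\le c_*t\,\mathsf E_1^\theta[G(\tau/t)].$$
Dividing by $G(1/t)$ gives $\mathsf E_1^\theta[\tau\wedge\beta]\le c_*t\,\mathsf P_1^\theta(\tau\le\beta)$. By Wald's identity, the later copies take at most $c_*t$ observations in expectation until the alarm. The total is at most $1+(r_*+c_*)t=1+\lambda t$. The second statement follows from Lemma 3. ∎

**Remark 2.** The same argument gives the factor $4$ for periodic restarts ($G=\mathbb I_{[0,2]}$, by Markov's inequality). It gives the factor $e$ for memoryless restarts ($G(x)=e^{-x}$, by Jensen's inequality).

Combining the upper and lower bounds, we obtain our main conclusion.

**Corollary 1.** *The smallest $C$ for which $\mathcal J(\gamma)-C\mathcal N(\gamma)$ is bounded above, uniformly over $\gamma$ and over models with $\mathcal N(\gamma)<\infty$, is $C=\lambda$. This remains true if only finite models with likelihood ratios at most 2 are allowed. In the model of Theorem 2,*
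$$\mathcal J(\gamma)=\lambda\mathcal N(\gamma)+O(1)\quad\text{and}\quad\mathcal J(\gamma)/\mathcal N(\gamma)\to\lambda\quad\text{as }\gamma\to\infty.$$

*Proof.* Theorem 3 shows that $C=\lambda$ works. By Theorem 1, any $C$ that works satisfies $C(1+K)\ge1+\lambda K$ for all $K>0$, so $C\ge\lambda$. The last statement follows from Theorems 2 and 3. ∎

We finally show that the unbounded divergences in Theorem 2 cannot be avoided.

**Theorem 4.** *Fix a model, with arbitrary $\mathbb A$ and $\Theta$, in which $\mathcal N(\gamma)<\infty$ for all $\gamma$ and $I^\theta<\infty$ for some $\theta$. Then $\mathcal J(\gamma)\le(1+o(1))\mathcal N(\gamma)$ as $\gamma\to\infty$.*

*Proof.* Let $\rho:=\liminf_{\gamma\to\infty}\mathcal N(\gamma)/\log\gamma$. By (1), $\rho>0$. Requiring $n$ successive copies of a test to stop shows that $\mathcal N(\gamma^n)\le n\mathcal N(\gamma)$, so $\rho<\infty$. It therefore suffices to show that $\limsup\mathcal J(\gamma)/\log\gamma\le\rho$.

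Fix $\epsilon\in(0,1)$ and $\gamma'$ such that $\mu:=(1-\epsilon)\log\gamma'-\log2>0$. Take a test of level $1/\gamma'$ with $\sup_\theta\mathsf E_1^\theta[\tau]\le t:=\mathcal N(\gamma')+1$. Run successive copies, each for at most $\lceil t/\epsilon\rceil$ steps. Give a copy the score $\log(\gamma'/2)$ if it stops and $-\log2$ otherwise. Raise the alarm when the scores of some consecutive copies add up to at least $\log\gamma$.

Under $\mathsf P_\infty$ the scores are i.i.d. and their exponentials have mean at most 1. By the maximal inequality for nonnegative supermartingales, their partial sums reach $\log\gamma$ with probability at most $1/\gamma$. Lorden's theorem, applied to the scores, shows that the mean time to false alarm is at least $\gamma$.

For copies started after the change, the scores are at most $\log\gamma'$ and, by Markov's inequality, have mean at least $\mu$. Wald's identity gives
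$$\mathcal J(\gamma)\le\lceil t/\epsilon\rceil+t\,\frac{\log\gamma+\log\gamma'}{\mu}.$$
Hence $\limsup\mathcal J(\gamma)/\log\gamma\le t/\mu$. Now let $\gamma'\to\infty$ along a sequence that attains $\rho$, and then let $\epsilon\to0$. ∎

## V. Conclusions

We compared change detection with one-sided testing under controlled sensing, in the worst case over the post-change parameter. The absence of a first-order price for the unknown change-point, which follows from [4] for fixed finite models, extends to all fixed models with bounded divergences and finite $\mathcal N$. It does not hold uniformly over finite models, and it can fail in a fixed model with unbounded divergences. In both cases the largest possible price is the factor $\lambda=2.3083\ldots$.

Our examples are built for this purpose and have very large action and parameter sets. It would be of interest to know the price in structured families, such as noisy search. We also leave open the sharp factor under Pollak's criterion, where the pre-change history is averaged. Theorem 3 applies to that criterion, but our lower bounds use the worst-case history.

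## Appendix: A lower bound for schedules

Here we prove a lower bound for a server that may start, pause, and resume runs, when only the runs started after an unknown time can succeed. It does not refer to the detection problem.

A *schedule* on $[0,H]$ is a partition of $(0,H]$ into finitely many left-open, right-closed intervals, each assigned to a run. Run $i$ has a starting time $s_i$, the infimum of the times at which it is served, and has received service $\alpha_i(u)$ by time $u$. Thus $\sum_i\alpha_i(u)=u$. A random schedule is *adapted* to a filtration $\{\mathcal G_v\}$ if its restriction to $(0,v]$ is $\mathcal G_v$-measurable for each $v$.

For $c\in(0,\lambda)$ we write $r:=\lambda-c$, and we let $R_c$ have survival function
$$F_c(x):=\mathsf P(R_c>x)=1\wedge\big(e^{(1-x)/c}-\kappa\big)^+.$$
By (2), $F_c=1$ on $[0,ry]$ and $F_c=0$ from $ry+cz<3$ on. Moreover,
$$\mathsf E[R_c]=ry+c(1-\kappa z)=\lambda y=1.$$
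For $0\le v\le u\le H$ we set
$$S_v(u):=\prod_{i:\,s_i\ge v}F_c(\alpha_i(u)),\qquad D_v:=\int_v^HS_v(u)\,du.$$
If the runs started from time $v$ on require independent amounts of service distributed as $R_c$, then $D_v$ is the mean waiting time from $v$ until one of them finishes, truncated at the horizon.

**Proposition 1.** *For every $V\in(0,\lambda)$ there are $H\in\mathbb N$ and $\eta>0$ with the following property. For every adapted random schedule on $[0,H]$, there are $c\in(0,\lambda)$, $v\in[0,H]$, and $B\in\mathcal G_v$ such that*
$$\mathsf E[\mathbb I_B(D_v-V)]>\eta.$$

*Proof.* Fix $c$ for the moment. Call a time $u$ *early* if the run $i$ served at $u$ has $\alpha_i(u)\le ry$, and *late* otherwise. Let $Y(u)$ be the amount of early time in $(0,u]$, and define
$$M(u):=\exp\Big\{\frac{Y(u)}r-\frac{u-Y(u)}c\Big\}=\exp\Big\{\sum_i\psi_c(\alpha_i(u))\Big\},\qquad\psi_c(x):=\frac xr\wedge\frac{1-x}c.$$
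Differentiating the first expression gives, for $s\le w$,
$$\frac\lambda r\int_s^wM\,dY=\int_s^wM(u)\,du+c\,(M(w)-M(s)).\tag{7}$$

*Step 1: A pathwise inequality.* We claim that, for $0\le s\le u\le H$,
$$M(u)\le M(s)S_s(u)+\frac1r\int_s^uS_v(u)M(v)\,dY(v).\tag{8}$$
Let $\pi(dv):=M(s)\delta_s(dv)+r^{-1}M(v)\,dY(v)$ on $[s,H]$, where $\delta_s$ is the unit mass at $s$. Let
$$p(x):=e^{-x/r}\ \text{ for }x\le ry,\qquad p(x):=\frac{F_c(x)}{F_c(x)+\kappa}\ \text{ for }x\ge ry.$$
The two expressions agree at $ry$. We construct measures $\pi_u$ on $[s,u]$ such that

(a) $\pi_u$ has total mass $M(u)$;

(b) $\pi_u(dv)\le S_v(u)\,\pi(dv)$;

(c) for each run $j$ with $s_j\ge s$, the fraction of the mass of $\pi_u$ that lies in $[s,s_j]$ is at most $p(\alpha_j(u))$.

Properties (a) and (b) imply (8). Property (c) is trivial for a run that has not yet been served, since $p(0)=1$.

Start with $\pi_s:=M(s)\delta_s$. It suffices to pass from $u$ to $u'$ when a single run $i$ is served on $(u,u']$ and this interval is entirely early or entirely late. Write $x:=\alpha_i(u)$ and $x':=\alpha_i(u')$.

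Suppose that the interval is early. We add to $\pi_u$ the restriction of $\pi$ to $(u,u']$, whose mass is $M(u')-M(u)$. This gives (a). Property (b) holds because $S_v(u')=S_v(u)$ for $v\le u$ and $S_v(u')=1$ for $u<v\le u'$. For $s\le s_j\le u$, the fraction in (c) is multiplied by $e^{-(x'-x)/r}=p(x')/p(x)\le1$, so (c) is preserved.

Suppose that the interval is late, so that $M(u')=M(u)e^{-(x'-x)/c}$. If $s_i<s$ or $F_c(x)=0$, the bounds in (b) and (c) on $[s,u]$ do not change, and we scale $\pi_u$ down to mass $M(u')$. Otherwise, we first multiply the part of $\pi_u$ in $[s,s_i]$ by $F_c(x')/F_c(x)$, which gives (b) at $u'$. By (c), the remaining mass is at least
$$M(u)\Big[1-p(x)\Big(1-\frac{F_c(x')}{F_c(x)}\Big)\Big]=M(u)\,\frac{F_c(x')+\kappa}{F_c(x)+\kappa}\ge M(u').$$
The inequality holds because $F_c(x)+\kappa=e^{(1-x)/c}$ and $F_c(x')+\kappa\ge e^{(1-x')/c}$. We then scale the measure down to mass $M(u')$.

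It remains to check (c) in this last case. The ratio of the mass in $[s,s_i]$ to the mass outside it was at most $F_c(x)/\kappa$ and is now at most $F_c(x')/\kappa$. This is (c) for run $i$. For the other runs, note that we have multiplied the measure by a nondecreasing function of $v$, which cannot increase the fraction of mass in an initial interval. This proves (8).

*Step 2: Taking expectations.* Suppose that a schedule satisfies $\mathsf E[\mathbb I_B(D_v-V)]\le\eta$ for all $c$, $v$, and $B\in\mathcal G_v$. Integrating over level sets, we get $\mathsf E[WD_v]\le V\mathsf E[W]+\eta\sup W$ for every bounded, nonnegative, $\mathcal G_v$-measurable $W$. Integrating (8) over $u\in[s,w]$ gives
$$\int_s^wM(u)\,du\le M(s)D_s+\frac1r\int_s^wD_vM(v)\,dY(v).$$
Both $M(v)$ and the event that $v$ is early are $\mathcal G_v$-measurable, and $M\le e^{H/r}$. Set $m_c(u):=\mathsf E[M(u)]$. Taking expectations and using (7), we obtain
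$$(\lambda-V)\int_s^wm_c\le V\big(r\,m_c(s)+c\,m_c(w)\big)+\lambda\eta\,(1+H/r)\,e^{H/r}.\tag{9}$$

*Step 3: Passing to a limit.* Let $\delta:=(\lambda-V)/V$. Choose $\epsilon\in(0,\lambda/2)$ with $\epsilon<\delta(\lambda-\epsilon)$, and restrict $c$ to $[\epsilon,\lambda-\epsilon]$. We have $m_c(0)=1$, and the first expression for $M$ gives
$$-\frac{w-s}c\le\log m_c(w)-\log m_c(s)\le\frac{w-s}r,\qquad s\le w.\tag{10}$$
The function $\psi_c(x)$ is continuous in $c$. Its derivative in $c$ has absolute value $x/r^2$ when $x<ry$, and $|1-x|/c^2\le x/(ryc^2)$ when $x>ry$. Both are at most $\lambda x/\epsilon^3$. Since $\sum_i\alpha_i(u)=u$, the second expression for $M$ gives
$$|\log m_c(u)-\log m_{c'}(u)|\le\lambda\epsilon^{-3}\,|c-c'|\,u.\tag{11}$$

Suppose that the proposition fails. Then for each $n$ there is a schedule as in Step 2 with $H=n$ and $\eta=e^{-n^2}$. By (10), (11), and the Arzelà-Ascoli theorem, the corresponding functions $\log m_c(u)$ converge along a subsequence, locally uniformly in $(c,u)$. The last term in (9) tends to zero. We obtain positive functions $m_c$ on $[0,\infty)$ that satisfy $m_c(0)=1$, (10), (11), and
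$$\delta\int_s^wm_c\le r\,m_c(s)+c\,m_c(w),\qquad0\le s\le w.\tag{12}$$

*Step 4: A dichotomy.* Let $\chi(c):=\limsup_{u\to\infty}u^{-1}\log m_c(u)$. By (11), $\chi$ is continuous. By (10),
$$-1/c\le\chi(c)\le1/r.\tag{13}$$

Suppose first that $\int_0^\infty m_c<\infty$, and let $\Phi(s):=\int_s^\infty m_c$. Since $\liminf_{w\to\infty}m_c(w)=0$, (12) gives $\delta\Phi\le-r\Phi'$, so $\Phi(s)\le\Phi(0)e^{-\delta s/r}$. By (10), $\Phi(s)\ge c\,m_c(s)$. Hence $\chi(c)\le-\delta/r$.

Suppose next that $\int_0^\infty m_c=\infty$, and let $\Phi(w):=\int_0^wm_c-r/\delta$. Then $\Phi$ is eventually positive, and (12) with $s=0$ gives $\delta\Phi\le c\Phi'=c\,m_c$. Hence $\Phi$ and $m_c$ eventually exceed a positive multiple of $e^{\delta w/c}$, and $\chi(c)\ge\delta/c$.

Thus, for each $c$, either $\chi(c)\le-\delta/r$ or $\chi(c)\ge\delta/c$. At $c=\epsilon$ we have $\delta/c>1/r$, so (13) forces $\chi(c)<0$. At $c=\lambda-\epsilon$ we have $\delta/r>1/c$, so (13) forces $\chi(c)>0$. The continuous function $\chi$ therefore changes sign without vanishing, which is impossible. ∎
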